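\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\mathbf e}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bayes-Consistent Training of Weight-Normalized Deep Networks\\ under Label Noise by Zero-Sum Over-parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse over-parameterization (SOP) protects a deep classifier from wrong labels by giving every training sample its own trainable noise term. Its original analysis concerns a low-rank linear model that cannot memorize. In this work, we prove guarantees for nonlinear networks that can. We add the noise term to the logits and make its entries sum to zero, as those of a label flip do. We then train all layers of a weight-normalized residual ReLU network by gradient flow on the cross-entropy loss, with no penalty and no early stopping. For any depth, any width at least the sample size $N$, and a data-independent learning rate ratio, the classifier obtained as time tends to infinity is Bayes consistent for every multiclass distribution with bounded inputs. If the clean label is the most likely observed label by a fixed gap, the rescaled noise terms converge on average to the true label noise, which may be instance-dependent and may affect most of the labels. If the classes are also separated, every label is corrected. With exponentially large width, the excess error is $O(B/\sqrt N)$ for a fixed number of classes and clean labels of two-layer norm at most $B$, which is the optimal dimension-free rate. None of these results assumes that the trajectory converges.
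\end{abstract}

\section{Introduction}\label{sec:intro}

Large networks can fit almost any labeling of their training set \cite{zhang}. This is a liability when some of the labels are wrong. Consider samples $\{(x_i,y_i)\}_{i=1}^N$ with $y_i\in[K]=\{1,\dots,K\}$, and a network $f(\cdot;\theta)$ with $K$ logits that is trained by
\begin{equation}\label{eq:plain}
\min_\theta\ \frac1N\sum_{i=1}^N\ell_{\rm CE}\big(f(x_i;\theta),y_i\big),\qquad
\ell_{\rm CE}(z,y)=\log\sum_{k=1}^K e^{z_k-z_y}.
\end{equation}
The loss can approach zero only if the network reproduces every wrong label. For this reason, guarantees under label noise usually stop the training early \cite{lso,jlt,han}.

Liu, Zhu, Qu and You \cite{sop} proposed a different remedy. Their method, sparse over-parameterization (SOP), adds a trainable vector $s_i=u_i\odot u_i-v_i\odot v_i$ to the $i$-th prediction and relies on the implicit bias of gradient descent to put the label noise into $s_i$. In their experiments, deep networks trained in this way do not lose test accuracy late in training, and they remain useful at $80\%$ noise. Their theorem concerns linear regression with a low-rank incoherent matrix and $O(\sqrt N)$ corrupted labels. It assumes that the relevant limits exist, and, as they point out, the model in it is unable to overfit. This leaves open the question behind the method: \emph{can per-sample parameters alone make a nonlinear network that is able to memorize, and is trained forever, learn the clean labels?}

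\paragraph{Overview of our method and contribution.}
We show that they can, once the noise term is given one more property of label noise. Let $\e_k$ be the $k$-th one-hot vector. If the clean label of $x_i$ is $c(x_i)$, the noise $s_{\star i}=\e_{y_i}-\e_{c(x_i)}$ has entries that sum to zero. We therefore use one variable for each flip that could have produced $y_i$, and minimize
\begin{equation}\label{eq:model}
\cL(\theta,v)=\frac1N\sum_{i=1}^N\ell_{\rm CE}\big(f(x_i;\theta)+s_i,\;y_i\big),
\qquad s_i=\sum_{k\ne y_i}v_{ik}^2\,(\e_{y_i}-\e_k).
\end{equation}
We call this \emph{zero-sum SOP}. As in \cite{sop}, the noise variables have their own learning rate:
\begin{equation}\label{eq:flow}
\dot\theta=-\nabla_\theta\cL,\qquad \dot v=-\alpha\nabla_v\cL .
\end{equation}

Along \eqref{eq:flow} the loss tends to zero and the parameters diverge, so we cannot rely on a linearization of the network. We instead follow a rescaled norm of the parameters, which never increases once the loss is small. This quantity bounds a soft-margin objective. The zero-sum constraint is what makes the population minimum of the associated loss equal to the Bayes error.

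Our contributions are as follows.
\begin{itemize}
\item \emph{Method.} We identify a form of SOP whose implicit loss is consistent for every number of classes and every distribution. The original sign-constrained form, placed on the logits, does not always have the clean one-hot labels as a minimizer, whatever its learning rates are (Remark~\ref{rem:untied}).
\item \emph{Theory.} For wide weight-normalized residual networks of any depth, we bound the test error and the error in the recovered noise at \emph{all} sufficiently large times. The bound yields universal consistency, an optimal dimension-free rate at exponential width, and exact label recovery for separated classes.
\end{itemize}

\section{Robust Classification with Zero-Sum SOP}\label{sec:method}

This section specifies the network and its training. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\widehat W=W/|W|$, and $\sigma(t)=t_+=\max(t,0)$. The letter $C$ denotes absolute constants.

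\paragraph{Network structure.}
Inputs are bounded and carry a constant coordinate: $x=(\tilde x,1)/\sqrt2\in\R^d$ with $|\tilde x|\le1$. The network has $L\ge0$ residual blocks and a final hidden layer, all of width $m$:
\begin{equation}\label{eq:net}
x^{(0)}=x,\qquad
x^{(l)}=x^{(l-1)}+\frac1L\,\widehat U_l\,\sigma\big(\widehat W_l\,x^{(l-1)}\big),\qquad
f(x;\theta)=\sum_{j=1}^m g_j^2\,\underbrace{\widehat a_j\,\sigma\big(\ip{\widehat w_j}{x^{(L)}}\big)}_{h_j(x)} .
\end{equation}
Here $W_l\in\R^{m\times d}$, $U_l\in\R^{d\times m}$, $w_j\in\R^d$, $a_j\in\R^K$ and $g_j\in\R$ are all trained. This is a form of weight normalization \cite{wn}, in which $g_j^2$ is the product of the tied gains of $a_j$ and $w_j$, and the residual branches have a fixed gain. At every depth, $f$ is quadratic in $g$, just as $s_i$ is quadratic in $v$. The map $x\mapsto x^{(L)}$ fixes $0$ and is $e$-Lipschitz, so $|h_j(x)|\le e$.

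\paragraph{Initialization and training.}
The rows of $W_l$, the columns of $U_l$, and the vectors $w_j,a_j$ are drawn independently and uniformly from their unit spheres. We set $g_j=m^{-1/2}$ and $v_{ik}=\gamma\in(0,1]$. The scale $\gamma$ need not be small. Since ReLU is not differentiable, the gradient in \eqref{eq:flow} stands for an element of the Clarke subdifferential of $\cL$. A \emph{trajectory} is any locally absolutely continuous solution on $[0,\infty)$. The learning rate ratio enters the results through
\[
\lambda=\alpha/N .
\]

\paragraph{Reading off the labels and the noise.}
At time $t$ the prediction $\hat y_t(x)$ is any maximizer of $k\mapsto f(x;\theta_t)_k$. To compare $f$ and $s_i$ with one-hot vectors, we divide them by the smoothed margin:
\begin{equation}\label{eq:rho}
\rho=-\log\big(e^{N\cL}-1\big),\qquad \bar f=f/\rho,\qquad \bar s_i=s_i/\rho\qquad(\text{when }\rho>0).
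\end{equation}

\section{Theoretical Guarantees for Deep Networks}\label{sec:theory}

We first state the main result and then present the two steps of its proof. Details are in the appendix.

\subsection{Problem Setup \& Main Result}

\paragraph{Problem setup.}
The samples are i.i.d.\ from an arbitrary distribution $P$. Let $\eta_k(x)=P(y=k\mid x)$, and let the clean label $c(x)$ be a maximizer of $k\mapsto\eta_k(x)$. The Bayes error $\err_\star=P(y\ne c(x))$ is then the noise rate. We say that the noise has \emph{gap} $\delta>0$ if, almost surely,
\begin{equation}\label{eq:gap}
\eta_{c(x)}(x)\ge\eta_k(x)+\delta\qquad\text{for all }k\ne c(x).
\end{equation}
The dependence on $x$ is otherwise unrestricted. For example, replacing $80\%$ of the labels by uniformly random ones gives $\delta=0.2$.

A \emph{two-layer network} is a finite sum $f(x)=\sum_n b_n\,a_n\sigma(\ip{w_n}{x})$ with unit vectors $a_n,w_n$ and $b_n\ge0$. Its \emph{size} is $\|f\|=\sum_nb_n$. In the same way, \eqref{eq:net} has size $\|f\|=\sum_jg_j^2$. We measure the difficulty of the clean task by
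\[
A(\lambda)=\inf_{f\text{ two-layer}}\ \E\,\big|f(x)-\e_{c(x)}\big|+\lambda\|f\| .
\]
This depends only on the inputs and the clean labels. By universal approximation \cite{leshno} and the density of continuous functions in $L^1$, we have $A(\lambda)\to0$ as $\lambda\to0$ for every $P$.

\begin{theorem}[Main result]\label{thm:main}
Let $P$ and the depth $L$ be arbitrary, and let $\beta\in(0,1)$. Suppose that
\begin{gather}
C\,\frac{K+\sqrt{\log(1/\beta)}}{\sqrt N}\le\lambda\le\frac12,\label{eq:lambda}\\
\log m\ge\frac C{\lambda^2}\Big[(d+K)\log\frac1\lambda+\log\frac1\gamma+\log\log(2NK)\Big]+2\log\frac1\beta.\label{eq:width}
\end{gather}
Put $\cE=A(\lambda)+\lambda$. With probability at least $1-2\beta$ over the sample and the initialization, every trajectory has $\cL\to0$ and satisfies the following for all sufficiently large $t$.
\begin{itemize}
\item[(a)] \textbf{(Test error)} $P(\hat y_t(x)\ne y)\le\err_\star+2K\cE$.
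\item[(b)] \textbf{(Separation of labels and noise)} If the noise has gap $\delta$, then
\[
P\big(\hat y_t(x)\ne c(x)\big)\le\frac{4\cE}\delta,\qquad
\frac{\#\{i:\hat y_t(x_i)\ne c(x_i)\}}N\le\frac{6\cE}\delta,\qquad
\frac1N\sum_{i=1}^N\|\bar s_i-s_{\star i}\|_1\le\frac{36\,\cE}\delta .
\]
\item[(c)] \textbf{(Collapse of the logits)} If in addition $\eta_k(x)\ge\delta$ for all $k$ almost surely, then
\[
\E\max_{k\ne c(x)}\big|\bar f(x)_{c(x)}-\bar f(x)_k-1\big|\le\frac{4\cE}\delta .
\]
\end{itemize}
\end{theorem}

There is no upper limit on the width, the depth or the training time. The noise term is essential: without it, the same network memorizes every label when it is wide enough and the inputs are distinct (Remark~\ref{rem:memorize}).

We say that the clean labels have \emph{two-layer norm at most $B$} if $x\mapsto\e_{c(x)}$ is a uniform limit, on the support of the inputs, of two-layer networks of size at most $B$. Then $A(\lambda)\le\lambda B$. Such a $B$ exists whenever the classes lie at positive distance from each other. Indeed, $\e_{c(x)}$ then extends to a smooth compactly supported function of $\tilde x$, and these are uniform limits of networks of bounded size \cite{kb}.

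\begin{corollary}\label{cor:main}
The following hold for every depth.
\begin{itemize}
\item[(i)] \textbf{(Universal consistency)} Fix $d,K,\gamma$, and take $\alpha=N/(\log N)^{1/3}$ and any $m\ge N$. For every $P$,
\[
\limsup_{t\to\infty}P(\hat y_t(x)\ne y)\longrightarrow\err_\star\qquad\text{in probability as }N\to\infty .
\]
The bounds in (b) and (c) also tend to zero.
\item[(ii)] \textbf{(Dimension-free rate)} Let the clean labels have two-layer norm at most $B$. Assume \eqref{eq:lambda} and \eqref{eq:width}, with $\lambda$ equal to its lower bound. Then the excess error in (a) is at most
\[
CK\big(K+\sqrt{\log(1/\beta)}\big)\,\frac{B+1}{\sqrt N}.
\]
\item[(iii)] \textbf{(Exact recovery)} Let the clean labels have two-layer norm at most $B$, and let the noise have gap $\delta$. Let $p_0$ be the infimum of the probabilities of balls of radius $1/(44(B+1))$ centered in the support of the inputs. Then $p_0>0$. If \eqref{eq:lambda} and \eqref{eq:width} hold and $\lambda<\delta p_0/(8(B+1))$, then with probability at least $1-2\beta$ we have $\hat y_t=c$ on the whole support for all large $t$. In particular, all $N$ clean labels are recovered.
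\end{itemize}
\end{corollary}

The order $B/\sqrt N$ in (ii) cannot be improved without dependence on $d$. Take $n$ inputs whose $\tilde x$ are standard basis vectors, with $2\le n\le\min(N,d-1)$. Any assignment of two classes to them is computed by two neurons of total size at most $2\sqrt n$. On $n$ points with arbitrary label probabilities, every learning rule has worst-case expected excess error at least of order $\sqrt{n/N}$ \cite{mn}.

The proof of Theorem~\ref{thm:main} has two steps.
\begin{itemize}
\item In Section~\ref{sec:implicit}, we show that the flow decreases an $\ell_1$-regularized soft-margin objective. For a wide network it does at least as well as every two-layer network, up to a small error.
\item In Section~\ref{sec:recovery}, we show that any network with such an objective value separates the labels from the noise.
\end{itemize}

\subsection{Implicit Sparse Regularization \& Global Optimality}\label{sec:implicit}

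Consider the program
\begin{equation}\label{eq:soft}
\begin{gathered}
\min_{f,\ \zeta\ge0}\ \ \lambda\|f\|+\frac1{2N}\sum_{i=1}^N\|s_i\|_1,\qquad s_i=\sum_{k\ne y_i}\zeta_{ik}(\e_{y_i}-\e_k),\\
\text{s.t.}\quad \ip{\e_{y_i}-\e_k}{f(x_i)+s_i}\ge1\quad\text{for all }i\text{ and }k\ne y_i .
\end{gathered}
\end{equation}
Let $F_t$ be its objective at the rescaled iterate $(\bar f,\bar s)$. Let $F_\star$ be its infimum over two-layer networks of all widths.

\begin{proposition}[Any width]\label{prop:monotone}
For any data, depth and width, and any initial $\theta$ at which \eqref{eq:net} is defined, every trajectory has $\cL\to0$. As soon as $\rho>0$, the pair $(\bar f,\bar s)$ is feasible for \eqref{eq:soft} and $F_t$ is non-increasing.
\end{proposition}

\begin{proposition}[Large width]\label{prop:global}
Let $\varepsilon,\lambda\in(0,1]$ and $\beta\in(0,1)$. Put
\[
\Lambda=(d+K)\log\frac2{\varepsilon\lambda}+\log\frac1\gamma+\log\log(2NK),
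\]
and suppose that $\log m\ge C\Lambda/(\varepsilon\lambda)+2\log(1/\beta)$. With probability at least $1-\beta$ over the initialization, for every training set of size $N$ and every trajectory,
\[
F_t\le F_\star+\varepsilon\qquad\text{for all sufficiently large }t .
\]
\end{proposition}

For $L=0$ we also have $F_t\ge F_\star$. A network of finite width therefore solves the infinite-width problem globally, up to $\varepsilon$.

The reason is that a normalized neuron turns at a speed proportional to its weight $g_j^2$, which starts at $1/m$. In a wide network there is thus a long first phase in which the features barely move, while $g_j^2$ and $v_{ik}^2$ perform multiplicative updates that nearly solve \eqref{eq:soft}. Afterwards the features may move arbitrarily far, but by Proposition~\ref{prop:monotone} they cannot undo this progress.

\subsection{Recovery of the Labels and the Noise}\label{sec:recovery}

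Since $\|s_i\|_1=2\sum_k\zeta_{ik}$, minimizing \eqref{eq:soft} over $\zeta$ leaves $\lambda\|f\|+\frac1N\sum_i\varphi(f(x_i),y_i)$, where
\begin{equation}\label{eq:phi}
\varphi(z,y)=\min\Big\{\xi=\sum_{k\ne y}\zeta_k\ :\ \zeta\ge0,\quad \xi+\zeta_k\ge1+z_k-z_y\ \text{ for all }k\ne y\Big\}.
\end{equation}

\begin{proposition}[The implicit loss]\label{prop:loss}
We have
\begin{equation}\label{eq:closed}
\varphi(z,y)=\max_{S\subseteq[K]\setminus\{y\}}\ \frac1{|S|+1}\sum_{k\in S}(1+z_k-z_y).
\end{equation}
This function is $1$-Lipschitz in $z$, and $\varphi(\e_c,y)=\mathbf 1\{y\ne c\}$. Let $\eta$ be a probability vector with largest entry $\eta_c$, and put $\Gamma(z)=\sum_y\eta_y\varphi(z,y)-(1-\eta_c)$. If $\hat y$ maximizes $k\mapsto z_k$, then
\begin{equation}\label{eq:cal1}
\Gamma(z)\ge(\eta_c-\eta_{\hat y})/K .
\end{equation}
If $\eta_c\ge\eta_k+\delta$ for all $k\ne c$, then
\begin{equation}\label{eq:cal2}
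\Gamma(z)\ge\delta\,\varphi(z,c)+\frac12\sum_{k\ne c}\eta_k\,(z_c-z_k-1)_+ .
\end{equation}
\end{proposition}

Formula \eqref{eq:closed} identifies $\varphi$ with the restricted max-margin loss of Nowak-Vila, Rudi and Bach \cite{nrb}, who introduced it as a consistent multiclass extension of the hinge loss. Here it arises from the cross-entropy loss through the parameterization alone. The clean one-hot vector minimizes its risk, and the minimum is the Bayes error.

\begin{remark}[Why the entries should sum to zero]\label{rem:untied}
The sign-constrained term of \cite{sop} is $u^2\e_y-\sum_{k\ne y}v_k^2\e_k$, with two learning rate ratios $\alpha_u,\alpha_v$. The corresponding cost in \eqref{eq:soft} is proportional to $u^2/\alpha_u+\sum_kv_k^2/\alpha_v$. For $K=3$, the resulting loss is a multiple of $(b_1+(\kappa-1)b_2)/\kappa$. Here $b_1\ge b_2$ are the two numbers $(1+z_k-z_y)_+$, $k\ne y$, and $\kappa$ is $\alpha_v/\alpha_u$ clipped to $[1,2]$. This family runs from the Crammer--Singer loss to the Weston--Watkins loss, both of which are inconsistent \cite{tb}. For $\eta=(0.36,0.35,0.29)$, its risks at $z=\e_1$, $z=0$ and $z=\e_1+\e_2$ are $0.64(1+1/\kappa)$, $1$ and $0.58+0.71/\kappa$. For every $\kappa$, one of the last two is strictly smaller than the first.
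\end{remark}

The last ingredient is a generalization bound that involves neither the width nor the depth.

\begin{proposition}[Uniform convergence]\label{prop:unif}
Let $\ell(r,z;x,y)$ be positively homogeneous of degree one and $\sqrt2$-Lipschitz in $(r,z)\in[0,\infty)\times\R^K$. With probability at least $1-\beta$, every network \eqref{eq:net} of depth $L$ and every two-layer network satisfies
\[
\Big|\frac1N\sum_{i=1}^N\ell(1,f(x_i);x_i,y_i)-\E\,\ell(1,f(x);x,y)\Big|\le C\,(1+\|f\|)\,\frac{K+\sqrt{\log(1/\beta)}}{\sqrt N}.
\]
\end{proposition}

These propositions also apply to networks that are too narrow for Theorem~\ref{thm:main}.

\begin{corollary}[No late overfitting]\label{cor:cert}
Assume \eqref{eq:lambda} and fix the depth. With probability at least $1-\beta$ over the sample, for every width, every initial $\theta$ and every time with $\rho>0$,
\[
P(\hat y_t(x)\ne y)-\err_\star\le K\,(F_t-\err_\star+\lambda/2).
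\]
The right-hand side is non-increasing in $t$.
\end{corollary}

So once $F_t$ comes close to the noise rate, by whatever mechanism, the classifier remains close to optimal forever.

\section{Related Work and Discussion}\label{sec:related}

\subsection{Prior Work on Implicit Regularization}

The sparse bias of Hadamard products was studied in \cite{vkr,woodworth} and was used for robust recovery in \cite{you,sop}. Those results concern the squared loss and a small initialization. In our setting the $\ell_1$ bias comes from the growth of the margin.

Our proof builds on several known ideas. Lyu and Li \cite{lyuli} showed that a smoothed normalized margin increases for homogeneous networks, and Kunin et al.\ \cite{kunin} extended the margin analysis to quasi-homogeneous models, which include normalization layers. The monotonicity in Proposition~\ref{prop:monotone} is the argument of \cite{lyuli} applied to $(g,v)$. Turning a soft margin into a hard one by adding a coordinate for each sample is classical \cite{fs}. Chizat and Bach \cite{cb} analyzed the training of squared output weights on fixed features as mirror ascent, and Lemma~\ref{lem:regret} adapts that analysis. When all layers are trained, their global optimality theorem is for infinite width and assumes that the dynamics converge. Telgarsky \cite{telgarsky} obtained globally maximal margins when the hidden weights are not allowed to rotate, and Chizat \cite{chizat} used slow rotation to obtain global convergence for explicitly regularized problems. Proposition~\ref{prop:global} concerns a different parameterization. It holds at finite width with freely rotating ReLU neurons and no convergence assumption.

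\subsection{Relationship to Existing Theory of Label Noise}

\paragraph{Early stopping and kernels.}
Early-stopped networks are robust to label noise on structured data \cite{lso,han}. Networks trained for a prescribed number of steps can be universally consistent \cite{jlt,dk}. Hu, Li and Yu \cite{hly} add a linear variable to each sample and obtain kernel ridge regression in the linearized regime. Consistency at zero training loss is known for kernel limits with specially designed activations \cite{rbu,haas}. Outside the kernel regime, interpolating ReLU classifiers can retain a constant excess error \cite{kys}. We are not aware of an earlier universal consistency theorem for a fully trained deep network of finite width under the cross-entropy loss as $t\to\infty$.

\paragraph{Loss design.}
When the noise preserves the most likely class, a consistent learner for the noisy distribution also learns the clean labels; see \cite{bliss}. The loss \eqref{eq:closed} and its Fisher consistency are due to \cite{nrb}, and a closely related loss appears in \cite{fathony}. We prove the quantitative bounds \eqref{eq:cal1} and \eqref{eq:cal2} directly, using the sparsemax map \cite{sparsemax}. A consistent loss alone does not stop a large network from memorizing. In zero-sum SOP, the dynamics supply both the loss and the control of capacity.

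\paragraph{Learned representations.}
Liu et al.\ \cite{sop} ask how SOP affects the last-layer representation. Without a correction, memorizing wrong labels degrades neural collapse \cite{papyan,dilation}. Theorem~\ref{thm:main}(c) gives an answer for the logits. After centering and rescaling, they collapse on \emph{test} inputs to the vertices of a regular simplex indexed by the \emph{clean} classes. We make no claim about the hidden layers.

\subsection{Limitations and Future Directions}

\paragraph{Algorithm and architecture.}
We analyze gradient flow with the noise term on the logits. The implementation in \cite{sop} uses stochastic gradients and weight decay and adds a clipped term to the probabilities, and our theorem does not cover it. Proposition~\ref{prop:unif} relies on the normalization of the weights and on the fixed gain of the residual branches. Batch normalization gives no such bound.

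\paragraph{Width and time.}
Width $N$ suffices for consistency in fixed dimension, but the rate in Corollary~\ref{cor:main}(ii) uses a width that is exponential in $d$ and $N$. The adaptivity comes from selecting among many random neurons. We prove that the later motion of the features preserves the guarantee, and we do not prove that it improves it. The required training time can also be very long. An efficient version of (ii) in full generality should not be expected, since parities have two-layer norm polynomial in $d$ and it would learn them under noise. A natural next step is to find structured problems on which feature learning brings $F_t$ close to $\err_\star$ at polynomial width. Corollary~\ref{cor:cert} would then extend such a result to all later times.

\appendix
\numberwithin{equation}{section}
\section*{Appendices}

Appendix~\ref{app:dyn} analyzes the training dynamics. Appendix~\ref{app:stat} proves the statistical results and the main theorem. We use the following known facts, in which the $\epsilon$'s are independent uniform signs.
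\begin{itemize}
\item[(F1)] \emph{Chain rule} \cite{davis}. Let $\Phi$ be locally Lipschitz and definable in an o-minimal structure, and let $\vartheta(t)$ be absolutely continuous. For almost every $t$, we have $\frac{d}{dt}\Phi(\vartheta)=\ip{\chi}{\dot\vartheta}$ for every Clarke subgradient $\chi$ at $\vartheta(t)$. This applies to $\cL$, which is built from semialgebraic functions, $\exp$ and $\log$.
\item[(F2)] \emph{Contraction} \cite{lt}. For bounded $\mathcal T\subset\R^n$, we have $\E\sup_{t\in\mathcal T}|\sum_i\epsilon_i\sigma(t_i)|\le2\,\E\sup_{t\in\mathcal T}|\sum_i\epsilon_it_i|$.
\item[(F3)] \emph{Vector contraction} \cite{maurer}. If the real functions $\ell_i$ are $b$-Lipschitz in the Euclidean norm, then over any bounded family of tuples of vectors $(z_i)_i$, we have $\E\sup\sum_i\epsilon_i\ell_i(z_i)\le\sqrt2\,b\,\E\sup\sum_{i,k}\epsilon_{ik}z_{ik}$.
\end{itemize}

\section{Proofs for the Training Dynamics}\label{app:dyn}

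\subsection{Two Lemmas}

The Clarke subdifferential is the convex hull of limits of gradients. At a point of differentiability, the gradient in a normalized block $W\in\{U_l,W_l,a_j,w_j\}$ is orthogonal to $W$, by scale invariance. The same then holds for every subgradient, so \emph{the norm of each normalized block is constant} along a trajectory. The partial derivatives in $g$ and $v$ are continuous in all parameters, so every subgradient agrees with them in those coordinates.

Define the \emph{masses} $\omega_j=g_j^2$ and $\omega_{ik}=v_{ik}^2/\alpha$. Let $\nu$ range over both kinds of index, and put $Q=\sum_\nu\omega_\nu$. Since $\lambda=\alpha/N$, whenever $\rho>0$ we have
\begin{equation}\label{eq:FQ}
F_t=\lambda Q/\rho .
\end{equation}
The margins $\Delta_{ik}=\ip{\e_{y_i}-\e_k}{f(x_i)+s_i}$, $k\ne y_i$, form a vector that is linear in the masses:
\[
\Delta=\sum_\nu\omega_\nu M_\nu .
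\]
For a neuron $j$, the vector $M_j$ has entries $\ip{\e_{y_i}-\e_k}{h_j(x_i)}$. They depend on time and are bounded in absolute value by $\sqrt2e<4$. The vector $M_{ik}$ is constant. It equals $2\alpha$ at $(i,k)$, $\alpha$ at $(i,k')$ for $k'\ne k$, and $0$ elsewhere.

Let $p_{ik}$ be the softmax probability of class $k$ for the logits $f(x_i)+s_i$, so that $\partial\cL/\partial\Delta_{ik}=-p_{ik}/N$. Define
\[
G=\frac1N\sum_i\sum_{k\ne y_i}p_{ik},\qquad q_{ik}=\frac{p_{ik}}{NG},\qquad \tau(t)=4\int_0^tG\,dt',\qquad H=\log(2NK).
\]
Thus $q$ is a probability vector on the pairs $(i,k)$ with $k\ne y_i$. A prime denotes $d/d\tau$. From \eqref{eq:flow} we get $\dot g_j=2Gg_j\ip q{M_j}$ and $\dot v_{ik}=2Gv_{ik}\ip q{M_{ik}}$. Hence
\begin{equation}\label{eq:rep}
\omega_\nu'=\omega_\nu\ip q{M_\nu},\qquad Q'=\ip q\Delta .
\end{equation}
We have $\tau(t)\to\infty$. Otherwise \eqref{eq:rep} would keep the masses, and hence the margins, bounded. Then $G$ would be bounded below, which contradicts the boundedness of $\tau$.

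\begin{lemma}\label{lem:basic}
Along every trajectory,
\begin{equation}\label{eq:sandwich}
\rho\le\min_{i,k}\Delta_{ik}\le\ip q\Delta\le\rho_++H,
\end{equation}
and both $\rho$ and $\rho_+/Q$ are non-decreasing.
\end{lemma}

\begin{proof}
Let $\ell_i=\log(1+\sum_{k\ne y_i}e^{-\Delta_{ik}})$, so that $N\cL=\sum_i\ell_i$. Then $e^{-\rho}\ge e^{\ell_i}-1\ge e^{-\Delta_{ik}}$, which is the first inequality. The second holds because $q$ is a probability vector. By subadditivity of $t\mapsto1-e^{-t}$,
\begin{equation}\label{eq:NG}
NG=\sum_i(1-e^{-\ell_i})\ge1-e^{-N\cL}=\frac1{1+e^\rho}.
\end{equation}
Since $p_{ik}\le e^{-\Delta_{ik}}$, we get $\Delta_{ik}\le\log(1/q_{ik})+\log(1+e^\rho)$. Average this with respect to $q$. The entropy of $q$ is at most $\log(NK)$, and $\log(1+e^\rho)\le\rho_++\log2$. This gives the third inequality.

By (F1), $-\dot\cL=|\dot\theta|^2+|\dot v|^2/\alpha$ almost everywhere. Keeping only the terms of $g$ and $v$ and applying Cauchy--Schwarz,
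\[
-\dot\cL\ge4G^2\sum_\nu\omega_\nu\ip q{M_\nu}^2\ge4G^2\,\frac{\ip q\Delta^2}Q .
\]
By \eqref{eq:rho} and \eqref{eq:NG}, $\dot\rho=-N\dot\cL/(1-e^{-N\cL})\ge-\dot\cL/G$. Therefore $\rho'\ge\ip q\Delta^2/Q\ge0$. When $\rho>0$, \eqref{eq:rep} and \eqref{eq:sandwich} give
\[
\Big(\frac\rho Q\Big)'\ge\frac{\ip q\Delta\,(\ip q\Delta-\rho)}{Q^2}\ge0 .\qedhere
\]
\end{proof}

The next lemma shows that a competitor needs to be feasible only for a finite time.

\begin{lemma}\label{lem:regret}
Let $T>0$, and let $\omega^\circ\ge0$ be a fixed vector of masses with sum $Q^\circ$. Suppose that all entries of $\sum_\nu\omega^\circ_\nu M_\nu$ are at least $1$ for $\tau\in[0,T]$. Suppose also that $\omega_\nu^\circ/Q^\circ\le e^D\omega_\nu(0)$ for all $\nu$. Then for all $\tau\ge T$,
\[
\frac{\rho_+}Q\ge\frac1{Q^\circ}-\frac{D+\log(Q(0)+HT)}T .
\]
\end{lemma}

\begin{proof}
Let $\pi=\omega^\circ/Q^\circ$. By Jensen's inequality and \eqref{eq:rep},
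\[
\log Q(T)\ge\sum_{\nu:\pi_\nu>0}\pi_\nu\log\frac{\omega_\nu(T)}{\pi_\nu}
\ge-D+\int_0^T\Big\langle q,\sum_\nu\pi_\nu M_\nu\Big\rangle\,d\tau\ge-D+\frac T{Q^\circ}.
\]
Let $\mu$ be the value of $\rho_+/Q$ at $\tau=T$. By \eqref{eq:rep} and Lemma~\ref{lem:basic}, $Q'\le\mu Q+H$ on $[0,T]$. Hence $Q(T)\le e^{\mu T}(Q(0)+HT)$. Comparing the two bounds proves the claim at $\tau=T$, and monotonicity extends it to $\tau\ge T$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:monotone}}

\begin{proof}
Take $\omega^\circ_j=0$ and $\omega^\circ_{ik}=1/(K\alpha)$. All margins of this competitor equal $1$ at all times, and $D$ can be taken finite because $\gamma>0$. Lemma~\ref{lem:regret} with a large $T$ shows that eventually $\rho\ge\mu Q$ for some $\mu>0$. Then $Q'\ge\rho\ge\mu Q$, so $Q\to\infty$. It follows that $\rho\to\infty$ and $\cL\to0$. Feasibility is the first inequality of \eqref{eq:sandwich}. Monotonicity follows from \eqref{eq:FQ} and Lemma~\ref{lem:basic}.
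\end{proof}

\subsection{Proof of Proposition~\ref{prop:global}}

\begin{proof}
Put
\[
r=\frac{\varepsilon\lambda}{12},\qquad n_r=(6/r)^{d+K},\qquad D=\log\max\Big(2n_r,\frac6{\varepsilon\gamma^2}\Big),\qquad T=\frac{C_1\Lambda}{\varepsilon\lambda}.
\]
We have $D\le C\Lambda$ and $Q(0)\le1+K/\lambda$, so $\log(Q(0)+HT)\le C\Lambda+\log C_1$ for $C_1\ge1$. We fix the absolute constant $C_1$ so large that
\begin{equation}\label{eq:T}
\frac{D+\log(Q(0)+HT)}T\le\frac{\varepsilon\lambda}6 .
\end{equation}
With a large enough constant, the assumption on $m$ implies
\begin{equation}\label{eq:m}
n_r\,e^{-m/(8n_r)}\le\frac\beta2,\qquad \frac{12}r\sqrt{\frac dm}\le\frac\beta2,\qquad\frac{e^{4T}}{4m}\le\frac r{12}.
\end{equation}

\paragraph{Step 1: the initialization.}
The unit sphere in $\R^n$ has an $(r/2)$-net of at most $(6/r)^n$ points. By rotation invariance, each cap of radius $r/2$ has measure at least $(r/6)^n$. So the product of the spheres in $\R^K$ and $\R^d$ is covered by at most $n_r$ products of such caps, each of measure at least $1/n_r$. By the Chernoff bound and \eqref{eq:m}, with probability at least $1-\beta/2$ each of them contains at least $m/(2n_r)$ of the initial pairs $(a_j,w_j)$. In that case, for all unit vectors $a,w$,
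\begin{equation}\label{eq:cover}
J(a,w)=\{j:\ |a_j(0)-a|\le r,\ |w_j(0)-w|\le r\}\quad\text{has at least }\frac m{2n_r}\text{ elements}.
\end{equation}

If $L\ge1$, let $B_l=\sup_{|x|\le1}|\widehat U_l\sigma(\widehat W_lx)|$ at time $0$. Drop the index $l$ and write $W_j$ for the rows of $W$. The $k$-th coordinate of $U\sigma(Wx)$ is $\sum_j\epsilon_j\sigma(\ip{|U_{kj}|W_j}x)$, where $\epsilon_j=\operatorname{sign}U_{kj}$. By (F2), the supremum of its absolute value has expectation at most
\[
2\,\E\Big|\sum_j\epsilon_j|U_{kj}|W_j\Big|\le2\sqrt{m/d}.
\]
Summing over $k$ and dividing by $|U||W|=m$ gives $\E B_l\le2\sqrt{d/m}$. By Markov's inequality and \eqref{eq:m}, with probability at least $1-\beta/2$,
\begin{equation}\label{eq:branch}
\frac1L\sum_{l=1}^LB_l\le\frac r6 .
\end{equation}
The rest of the proof is deterministic given \eqref{eq:cover} and \eqref{eq:branch}.

\paragraph{Step 2: the features barely move while $\tau\le T$.}
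By \eqref{eq:rep}, $g_j^2\le e^{4\tau}/m$, and so $\|f\|\le e^{4\tau}$. As a function of one normalized block, $f(x)$ is $eg_j^2$-Lipschitz in $\widehat a_j$ or $\widehat w_j$, and $e\|f\|$-Lipschitz in $\widehat U_l$ or $\widehat W_l$.

Consider a block $W$ with Lipschitz constant $b$. The gradient of $\cL$ in $W$ has norm at most $\sqrt2\,Gb/|W|$ wherever $\cL$ is differentiable. This bound is continuous in the parameters, so it holds for all subgradients. Since $|W|$ is constant,
\[
|\widehat W'|\le\frac{\sqrt2\,b}{4|W|^2}\le\frac{e^{4\tau}}m .
\]
Here we used $\sqrt2e<4$, together with $|W|^2=1$ for $a_j,w_j$ and $|W|^2=m$ for $U_l,W_l$. By \eqref{eq:m}, every normalized block moves by at most $r/12$ during $[0,T]$. With \eqref{eq:branch}, this gives $|x^{(L)}-x|\le e(r/6+2r/12)\le r$ for every input $x$. Consequently,
\begin{equation}\label{eq:unit}
\big|h_j(x)-a\,\sigma(\ip wx)\big|\le r+2\Big(r+\frac r{12}\Big)\le4r\qquad\text{for }j\in J(a,w),\ \tau\le T .
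\end{equation}

\paragraph{Step 3: the competitor.}
Let $f^\circ=\sum_nb_na^\circ_n\sigma(\ip{w^\circ_n}\cdot)$ and $\zeta^\circ$ be feasible for \eqref{eq:soft}, with objective value $F^\circ$. The point $f=0$, $\zeta_{ik}=1/K$ shows that $F_\star<1$, so we may assume $F^\circ\le1$. Then $\|f^\circ\|\le1/\lambda$. We may also assume that $\zeta^\circ$ is optimal for $f^\circ$. By Proposition~\ref{prop:loss}, $\sum_k\zeta^\circ_{ik}=\varphi(f^\circ(x_i),y_i)\le1+1/\lambda$. Define
\[
\omega^\circ_j=\sum_nb_n\frac{\mathbf 1\{j\in J(a^\circ_n,w^\circ_n)\}}{\#J(a^\circ_n,w^\circ_n)},\qquad
\omega^\circ_{ik}=\frac1\alpha\Big(\zeta^\circ_{ik}+\frac\varepsilon{2(K-1)}\Big).
\]
Then $\lambda Q^\circ=F^\circ+\varepsilon/2$.

We check the two hypotheses of Lemma~\ref{lem:regret}. By \eqref{eq:unit}, replacing $f^\circ$ by $\sum_j\omega_j^\circ h_j$ changes each margin by at most $4\sqrt2\,r/\lambda\le\varepsilon/2$ for $\tau\le T$. The added slack raises each margin by at least $\varepsilon/2$. So all margins are at least $1$. Next, \eqref{eq:cover} and $\|f^\circ\|\le Q^\circ$ give
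\[
\frac{\omega^\circ_j}{Q^\circ}\le\frac{2n_r}m=2n_r\,\omega_j(0).
\]
The bounds $\alpha\omega^\circ_{ik}\le3/\lambda$ and $\lambda Q^\circ\ge\varepsilon/2$ give
\[
\frac{\omega^\circ_{ik}}{Q^\circ}\le\frac6{\varepsilon\alpha}=\frac6{\varepsilon\gamma^2}\,\omega_{ik}(0).
\]

Lemma~\ref{lem:regret} and \eqref{eq:T} now show that, for all $\tau\ge T$,
\[
\frac{\rho_+}{\lambda Q}\ge\frac1{F^\circ+\varepsilon/2}-\frac\varepsilon6\ge\frac1{F^\circ+\varepsilon}.
\]
The last step uses $(F^\circ+\varepsilon/2)(F^\circ+\varepsilon)\le3$. Thus $\rho>0$, and $F_t\le F^\circ+\varepsilon$ by \eqref{eq:FQ}. Since $T$ does not depend on the competitor, we may take the infimum over $F^\circ$.
\end{proof}

\begin{remark}\label{rem:memorize}
Both lemmas remain valid when $v$ is removed. If the inputs are distinct, some two-layer network $f^\circ$ has all margins at least $2$ on the noisy labels. Run the proof above with $r=\min(1,1/(6\|f^\circ\|))$, a large $T$, and then a large $m$. With high probability this gives $\rho>0$ from some time on, so training by \eqref{eq:plain} fits every wrong label.
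\end{remark}

\section{Proofs for the Recovery Guarantees}\label{app:stat}

\subsection{Proof of Proposition~\ref{prop:loss}}

\begin{proof}
Write $b_k=1+z_k-z_y$. Summing the constraints in \eqref{eq:phi} over $k\in S$ gives $(|S|+1)\xi\ge\sum_{k\in S}b_k$. Conversely, let $\xi$ be the maximum in \eqref{eq:closed}. Then
\[
\sum_{k\ne y}(b_k-\xi)_+=\max_S\Big(\sum_{k\in S}b_k-|S|\xi\Big)=\xi ,
\]
so $\zeta_k=(b_k-\xi)_+$ is feasible with sum $\xi$. This proves \eqref{eq:closed}. Each affine function in \eqref{eq:closed} has a gradient of squared norm $|S|/(|S|+1)\le1$, so $\varphi$ is $1$-Lipschitz. Substituting $z=\e_c$ gives $\varphi(\e_c,y)=\mathbf 1\{y\ne c\}$. Taking $|S|\le1$ gives
\begin{equation}\label{eq:single}
\varphi(z,y)\ge\tfrac12(1+z_k-z_y)_+\qquad(k\ne y).
\end{equation}

Choose $t\in\R$ so that $\pi_k=(z_k-t)_+$ is a probability vector. We claim that
\begin{equation}\label{eq:sparsemax}
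\varphi(z,y)\ge1-\pi_y .
\end{equation}
Suppose that a feasible $\zeta$ had $\xi<1-\pi_y$. For every $k\ne y$ we would have
\[
\zeta_k\ge1+z_k-z_y-\xi>z_k-z_y+\pi_y\ge z_k-t .
\]
Since also $\zeta_k\ge0$, this gives $\zeta_k\ge\pi_k$ and hence $\xi\ge1-\pi_y$, a contradiction.

Now decompose
\[
\Gamma(z)=\sum_y\eta_y\big[\varphi(z,y)-(1-\pi_y)\big]+\sum_k\pi_k(\eta_c-\eta_k).
\]
All terms are nonnegative by \eqref{eq:sparsemax}, and $\pi_{\hat y}\ge1/K$. This proves \eqref{eq:cal1}. Under the gap condition, the second sum is at least $\delta(1-\pi_c)$. Since $\eta_c\ge\delta$, adding the term $y=c$ of the first sum gives at least $\delta\varphi(z,c)$. For $y\ne c$, the bracket is at least $(\varphi(z,y)-1)_+$, which is at least $\frac12(z_c-z_y-1)_+$ by \eqref{eq:single}. This proves \eqref{eq:cal2}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unif}}

\begin{proof}
We enlarge the class by allowing any widths and any matrices of Frobenius norm at most $1$ in place of $\widehat U_l,\widehat W_l$. It then contains the two-layer networks. We peel off the layers as in \cite{nts}. Fix the inputs, and let
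\[
R_l=\E\sup\Big|\sum_i\epsilon_ix_i^{(l)}\Big|,\qquad R_l^\sigma=\E\sup\Big|\sum_i\epsilon_i\sigma\big(\ip w{x_i^{(l)}}\big)\Big| ,
\]
with suprema over all the matrices and over $|w|\le1$. Then $R_0\le\sqrt N$, and $R^\sigma_l\le2R_l$ by (F2). If $|U|,|W|\le1$ and $W$ has nonzero rows $W_j$, then
\[
\Big|\sum_i\epsilon_iU\sigma\big(Wx_i^{(l)}\big)\Big|^2
\le\sum_j|W_j|^2\Big(\sum_i\epsilon_i\sigma\big(\ip{\widehat W_j}{x_i^{(l)}}\big)\Big)^2
\le\sup_{|w|\le1}\Big(\sum_i\epsilon_i\sigma\big(\ip w{x_i^{(l)}}\big)\Big)^2 .
\]
Hence $R_{l+1}\le(1+2/L)R_l$, and $R_L^\sigma\le2e^2\sqrt N$.

By homogeneity, with $r=1/(1+\|f\|)$, it suffices to bound the deviation of $\ell(r,f(x);x,y)$ uniformly over $r\in[0,1]$ and $\|f\|\le1$. Each coordinate of such an $f$ is a combination of functions $\sigma(\ip w{x^{(L)}})$ whose coefficients have absolute sum at most $1$. By symmetrization and (F3), each of the two one-sided suprema of the deviation has expectation at most
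\[
\frac4N\big(\sqrt N+KR_L^\sigma\big)\le\frac{CK}{\sqrt N}.
\]
On this class $|\ell|\le\sqrt{2(1+e^2)}<5$. McDiarmid's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:cert}}

\begin{proof}
Let $\varphi_r$ be \eqref{eq:closed} with $1+z_k-z_y$ replaced by $r+z_k-z_y$. It is positively homogeneous and $\sqrt2$-Lipschitz in $(r,z)$. Apply Proposition~\ref{prop:unif} to the three losses
\[
\varphi_r(z,y),\qquad\varphi_r(z,c(x)),\qquad r\,\mathbf 1\{y\ne c(x)\}.
\]
By \eqref{eq:lambda}, with probability at least $1-\beta$ all three deviations are at most $\frac\lambda2(1+\|f\|)$ for all $f$. We work on this event. Write $X(f)=\E\,\varphi(f(x),y)-\err_\star$. This is the average over $x$ of the quantity $\Gamma(f(x))$ of Proposition~\ref{prop:loss}, taken with $\eta=\eta(x)$.

\paragraph{The objective bounds the risk.}
When $\rho>0$, feasibility gives $F_t\ge\lambda\|\bar f\|+\frac1N\sum_i\varphi(\bar f(x_i),y_i)$. Therefore
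\begin{equation}\label{eq:cert}
X(\bar f)+\frac\lambda2\|\bar f\|\le F_t-\err_\star+\frac\lambda2 .
\end{equation}
With \eqref{eq:cal1} and Proposition~\ref{prop:monotone}, this proves Corollary~\ref{cor:cert}.

\paragraph{The objective is small.}
For a two-layer network $f$, Proposition~\ref{prop:loss} gives $X(f)\le\E|f(x)-\e_{c(x)}|$. Hence
\[
F_\star\le\err_\star+\E|f(x)-\e_{c(x)}|+\frac{3\lambda}2\|f\|+\frac\lambda2 .
\]
By \eqref{eq:width}, Proposition~\ref{prop:global} applies with $\varepsilon=\lambda$. Outside a further event of probability $\beta$, we obtain for all large $t$
\begin{equation}\label{eq:oracle}
F_t\le\err_\star+\tfrac32\cE,\qquad\text{and so, by \eqref{eq:cert},}\qquad X(\bar f)+\frac\lambda2\|\bar f\|\le2\cE .
\end{equation}
Part (a) follows from \eqref{eq:cal1}, and $\cL\to0$ by Proposition~\ref{prop:monotone}.

\paragraph{The clean labels.}
Let $\psi(x)=\varphi(\bar f(x),c(x))$. By \eqref{eq:cal2}, \eqref{eq:oracle} and $\delta\le1$,
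\begin{equation}\label{eq:psi}
\E\,\psi(x)\le\frac{X(\bar f)}\delta\le\frac{2\cE}\delta,\qquad
\frac1N\sum_i\psi(x_i)\le\frac{X(\bar f)}\delta+\frac\lambda2(1+\|\bar f\|)\le\frac{3\cE}\delta .
\end{equation}
By \eqref{eq:single}, $\hat y_t(x)\ne c(x)$ implies $\psi(x)\ge1/2$. This proves the first two bounds in (b). If all $\eta_k\ge\delta$, then \eqref{eq:cal2} and \eqref{eq:single} give $\Gamma(z)\ge\frac\delta2|z_c-z_k-1|$ for each $k\ne c$. With \eqref{eq:oracle}, this proves (c).

\paragraph{The noise.}
Let $\zeta_{ik}=v_{ik}^2/\rho$ and $\xi_i=\sum_k\zeta_{ik}$. Write $c_i=c(x_i)$ and $\psi_i=\psi(x_i)$. We claim that
\begin{equation}\label{eq:noise}
\|\bar s_i-s_{\star i}\|_1\le6\big(\xi_i-\mathbf 1\{y_i\ne c_i\}\big)+8\psi_i .
\end{equation}
If $y_i=c_i$, the left side is $2\xi_i$ and the claim holds. If $y_i\ne c_i$, feasibility and \eqref{eq:single} give
\[
\xi_i+\zeta_{ic_i}\ge1+\bar f(x_i)_{c_i}-\bar f(x_i)_{y_i}\ge2-2\psi_i .
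\]
Together with $\zeta_{ic_i}\le\xi_i$, this yields
\[
|\zeta_{ic_i}-1|\le\xi_i-1+2\psi_i,\qquad \xi_i-\zeta_{ic_i}\le2(\xi_i-1)+2\psi_i .
\]
Since $\|\bar s_i-s_{\star i}\|_1\le2|\zeta_{ic_i}-1|+2(\xi_i-\zeta_{ic_i})$, the claim follows.

Now average \eqref{eq:noise}. The mean of $\xi_i$ is at most $F_t\le\err_\star+\frac32\cE$. The fraction of corrupted labels is at least $\err_\star-\lambda/2$, by the deviation bound for the third loss at $f=0$. With \eqref{eq:psi}, the average is at most $12\cE+24\cE/\delta\le36\cE/\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
(i) Here $\lambda=(\log N)^{-1/3}$. Take $\beta=1/\log N$. The right side of \eqref{eq:width} is $O((\log N)^{2/3}\log\log N)$, so \eqref{eq:lambda} and \eqref{eq:width} hold for all large $N$ and all $m\ge N$. Both $\beta$ and $\cE$ tend to zero.

(ii) Substitute $\cE\le\lambda(B+1)$ into Theorem~\ref{thm:main}(a).

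(iii) Let $r_0=1/(44(B+1))$. The support is compact, so it is covered by finitely many balls of radius $r_0/2$ centered in it, each of positive probability. Every ball of radius $r_0$ centered in the support contains one of them. Hence $p_0>0$.

On the support, $\e_{c(x)}$ is $B$-Lipschitz, being a uniform limit of $B$-Lipschitz functions. So points of the support within distance $r_0$ have the same clean label. By \eqref{eq:oracle} and $\cE\le\lambda(B+1)$, we have $\|\bar f\|\le4(B+1)$. Thus $\bar f$ is Lipschitz with constant at most $4e(B+1)\le11(B+1)$.

Suppose that $\hat y_t(x_0)\ne c(x_0)$ at a point of the support. Then $\psi(x_0)\ge1/2$, and so $\psi\ge1/4$ at all points of the support within distance $r_0$ of $x_0$. By \eqref{eq:psi}, $p_0/4\le2\lambda(B+1)/\delta$. This contradicts the assumption on $\lambda$.
\end{proof}

\end{document}
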